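# Proactive Resource Request for Disaster Response: An Additive Approximation Scheme with Subquadratic Dependence on the Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relief agency that orders supplies ahead of demand must solve a separable concave integer knapsack problem. Zhang, Zhao, Fang and Chen (2023) give a log-linear greedy algorithm whose loss is at most the value of one unit of resource. We reduce the loss to an $\varepsilon$-fraction of the largest unit value, however many units are shipped and without exceeding the capacity. For an objective with $n$ linear pieces and any fixed $\eta>0$, our randomized algorithm takes time $\tilde O(n+\sqrt n\,\varepsilon^{-1-\eta}+\varepsilon^{-\rho-\eta})$, where $\rho\le1.834$ is the exponent of $(\min,+)$-convolution. In particular, near-linear time suffices for a loss of $n^{-1/2+\eta}$ units. The fastest knapsack approximation schemes have the same convolution exponent, but may lose an $\varepsilon$-fraction of the entire optimum.

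## 1. Introduction

Supplies ordered after a disaster take hours to arrive, and new needs arise while they travel. Zhang et al. (2023) therefore propose that a local agency forecast those needs and order for them in advance. They sample future demands from a learned point process and maximize the average reduction in deprivation cost under a transportation limit. The sampled problem is NP-hard. Their Theorem 3 shows that a greedy algorithm loses at most the marginal value of the first unit it cannot load.

General knapsack algorithms do not remove this loss cheaply. An approximation scheme controls its error relative to the whole shipment, so it must run at very high accuracy to resolve a fraction of one unit. An exact algorithm needs small integer data, and the errors from rounding the data grow with the number of units.

We give a method whose error and running time avoid both dependences, apart from logarithmic factors in the time (Theorem 1). It rests on a dichotomy. Either inexpensive exchanges can tune the value of a plan finely, or the marginal values lie close to a lattice. In the second case we bound the *total* distance to the lattice over every inexpensive modification of the plan. This allows us to round arbitrarily many units at once and recurse.

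## 2. Related Work

### 2.1. Approximation Schemes for Knapsack Problems

Hochbaum (1995) gives a fully polynomial approximation scheme for the separable concave problem. For 0–1 knapsack, Chen, Lian, Mao and Zhang (2024) and Mao (2024) achieve relative error $\varepsilon$ in time $\tilde O(n+\varepsilon^{-2})$. After Alman and Vassilevska Williams (2026) showed that $\rho<2$, Chen, Lian, Mao and Zhang (2026) obtained $\tilde O(n+\varepsilon^{-\rho})$. Their method also separates items near an arithmetic progression from items that admit exchanges, but its table lengths grow with the number of selected items divided by the additive error. Brinkop et al. (2026) study approximations that may violate the constraints.

### 2.2. Exact Algorithms for Small Integer Data

Bringmann (2024) and Jin (2024) solve knapsack in time near-quadratic in the largest item size. Zhou (2026) and Chen, Mao and Zhang (2026b) lower the exponent to $\max(\rho,3/2)+\eta$, building on Chen, Mao and Zhang (2026a). These three 2026 papers are the closest to ours in technique. Between them they contain the architecture of our recursion: grouping targets by symmetric sublevel sets of the relaxation, repairing fractional solutions from a reserve, passing to sublattices, adding an integer equation, and measuring progress by normalized volume.

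Two gaps separate those methods from an additive guarantee. First, their running times are polynomial in the integer coefficients, which after rounding exceed the number of units. Second, an approximate repair must not violate the capacity. We close the first gap with a summed form of the inverse lemma (Lemma 4) and a rounding step at each level of the recursion (Section 4.4). We close the second with a one-sided repair (Lemma 5).

## 3. Problem Formulation

There are $K$ resource types and a capacity $W$. A unit of type $k$ consumes capacity $w_k\le W$. The sampled problem of Zhang et al. is

$$\Pi^*=\max\Big\{\sum_{k=1}^K G_k(x_k):\ \sum_{k=1}^K w_kx_k\le W,\ x\in\mathbb Z_{\ge0}^K\Big\}.\tag{1}$$

Each $G_k$ is concave, nondecreasing, eventually constant and piecewise linear with integer kinks, and $G_k(0)=0$. The input lists the lengths and slopes of the $n$ pieces of positive slope. Weights and capacity are positive integers, and slopes are binary fixed-point numbers.

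The greedy algorithm loads units in decreasing order of slope per weight and obtains a value $\Pi^g$. If it loads everything or fills the capacity exactly, it is optimal. Otherwise, let $B^\circ$ and $w^\circ$ be the slope and weight of the first unit that does not fit. Theorem 3 of Zhang et al. states that $\Pi^g\ge\Pi^*-B^\circ$.

**Example 1.** Take $h$ units of weight and value $h$, and $h$ units of weight and value $h+1$. Let $W=h^2+h-1$. Greedy may obtain $h^2$, while $\Pi^*=W$. Recovering half of the loss requires changing $\Omega(h)$ units, so a search near the greedy plan is insufficient.

**Definition 1 (Additive Request Problem).** Let $B_{\max}$ be the largest slope, $w_{\max}$ the largest weight, and
$$U=\min\{B_{\max},\ B^\circ w_{\max}/w^\circ\}.$$
Given $\varepsilon\in(0,1]$, find a feasible plan of value at least $\Pi^*-\varepsilon U$.

Let $L$ bound $\log(n/\varepsilon)$ and the bit length of every input number. We may assume that $L$ exceeds any given constant. The notation $\tilde O$ hides factors polynomial in $L$. Fix $\rho\in[1,2]$ such that the $(\min,+)$-convolution of two length-$s$ sequences of $b$-bit integers takes time $s^\rho\operatorname{poly}(b,\log s)$. The direct method gives $\rho=2$. Liu's deterministic algorithm gives $\rho=1.834$ (see Zhou 2026, Corollary 1.3 and Lemma 3.9).

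## 4. Solution Method

**Theorem 1.** *For every fixed $\eta>0$ there is a randomized algorithm for problem (1) with running time*
$$\tilde O\big(n+\sqrt n\,\varepsilon^{-1-\eta}+\varepsilon^{-\rho-\eta}\big).$$
*It always returns a feasible plan of value $\Pi\ge\Pi^g$. With probability at least $1-2^{-L}$,*
$$\Pi\ge\Pi^*-\min\{B^\circ,\varepsilon U\}.$$

Section 4.1 defines the subproblems of the recursion, and Section 4.2 studies their relaxations. Section 4.3 either repairs a fractional plan or detects arithmetic structure. Section 4.4 forms smaller subproblems, and Section 4.5 proves the theorem.

### 4.1. Conversion and Simplification of Problem (1)

Treat the $j$-th unit of type $k$ as an item of weight $w_k$ and profit $G_k(j)-G_k(j-1)$, and omit zero profits. By concavity, the resulting 0–1 problem has optimum $\Pi^*$, and every item set gives a plan worth at least its profit.

Consider an item of weight $w$ and profit above $B^\circ w/w^\circ+B^\circ$. By duality for the fractional knapsack problem, a feasible set without it is worth less than the fractional optimum minus $B^\circ$, and hence less than $\Pi^g$. We load all such items and reduce $W$. The remaining profits are at most $2U$.

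Fix an integer $t\ge3$. Unless stated otherwise, hidden constants and powers of $L$ may depend on $t$. Put
$$H=\lceil\varepsilon^{-1/t^3}+L^{c_0}\rceil,\qquad Q=H^{t^2},\qquad Q_1=Q/H,\qquad Q_2=Q/H^2 .$$
The constant $c_0=c_0(t)$ is chosen so that $H$ dominates the $\operatorname{poly}(L)$ factors in the lemmas below. This is not circular, because $\log H=O(L)$ whatever $c_0$ is.

Let $\delta$ be the number of items plus one. Scale the profits so that the largest is $\Delta=\lceil\kappa_0Q\delta/\varepsilon\rceil$, for a large constant $\kappa_0$, and round them down to integers $a_i$. Every set loses less than $\delta$. It now suffices to achieve additive error $O(Q\delta)$.

**Subproblems.** Write $e=(1,0,\dots,0)$. A subproblem of dimension $d$ consists of:

- items with weights $w_i$ and vectors $v_i=(a_i,z_i)\in\mathbb Z\times\mathbb Z^{d-1}$, where the $z_i$ generate $\mathbb Z^{d-1}$;
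- an integer $E\ge\delta$ and a *frame* $f_1,\dots,f_d$, chosen among the $v_i$ and $Ee$, such that $P=\{\sum_j\alpha_jf_j:|\alpha_j|\le2\}$ contains all the $v_i$ and $Ee$;
- a *window*, which is a translate of $QP$.

We will always have $d\le2t+5$. Define
$$\nu=\operatorname{vol}(P)/\delta,\qquad V=Q^d\nu .$$
For a set or fractional selection $x$, the totals are written $v(x)$, $a(x)$, $z(x)$ and $w(x)$.

A *table* holds pairs $(q,x)$ with label $q\in\delta\mathbb Z\times\mathbb Z^{d-1}$, where $z(x)=z(q)$ and $a(x)\ge a(q)$. Only the lightest set is kept for each label, and it is stored implicitly. The table *covers* $x$ if some entry $(q,x')$ satisfies
$$z(q)=z(x),\qquad a(x)-O(Q\delta)\le a(q)\le a(x),\qquad w(x')\le w(x).$$
The hidden constant grows with the height in the recursion, which will be bounded. Solving a subproblem means covering every $x$ with $v(x)$ in the window.

The root has $d=1$, $E=\Delta$ and $P=[-2\Delta,2\Delta]$. Its window is just the greedy profit plus $P$, which contains the optimal profit.

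**Standard tools.** We use three facts, all in fixed dimension.

- **(T1)** If a symmetric convex body $N$ contains $d$ independent points of a lattice $\Gamma\subset\mathbb R^d$, then $|N\cap\Gamma|=\Theta(\operatorname{vol}N/\det\Gamma)$. Every translate of $O(1)N$ contains $O(|N\cap\Gamma|)$ lattice points. In a reduced basis, $N\cap\Gamma$ lies in a coordinate box with $O(|N\cap\Gamma|)$ points (Tao and Vu 2006, Chapter 3).
- **(T2)** Reduced bases and closest vectors take polynomial time. The lattice points of a parallelepiped can be listed with polynomial delay (Lenstra 1983).
- **(T3)** Given a linear optimization oracle for a rational polytope, polynomially many calls solve linear programs over it with side constraints. They also give dual multipliers and a decomposition of the optimum into vertices (Grötschel et al. 1988), and a frame in the above sense (Awerbuch and Kleinberg 2008).

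By (T1), $\nu=\Theta(|P\cap\mathbb Z^d|/\delta)=\Omega(1)$. Call a subproblem *reduced* if each $z$ occurs with only $\tilde O(E/\delta)$ values of $a$. Each occurring $z$ contributes at least $E$ integer points to $2P$. A reduced subproblem therefore has $\tilde O(\nu)$ distinct vectors.

Items are stored in *runs*: lists with a common vector, sorted by weight, with multiplicities and prefix sums. With $m$ runs, binary search optimizes a linear function over $\{(v(x),w(x)):0\le x\le1\}$ in time $\tilde O(m)$. By (T3), each linear program below takes time $\tilde O(m)$. Elimination on $O(d)$ columns at a time yields a basic solution within the same bound.

**Lemma 1.** *(a) Two tables on disjoint item sets, with labels in translates of $O(Q)P$, can be added in time $\tilde O(V^\rho)$.*

*(b) Suppose we have a set $y$ and pairwise disjoint modifications of it, stored in $m$ runs. In time $\tilde O(m+Q^2V^\rho)$ we can, with high probability, cover every set obtained by $O(Q)$ modifications whose vector changes have total $P$-norm $O(Q)$.*

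**Proof.** For (a), rounding the frame and including $\delta e$ shows that $2P$ contains $d$ independent label vectors. By (T1), the labels fit in a box with $O(V)$ points. Pad and flatten the box, and apply one convolution.

For (b), round each change in $a$ down to a multiple of $\delta$. Keep the $O(Q)$ lightest modifications for each rounded vector. As in the color coding of Bringmann (2017), hash them into $O(Q^2)$ buckets. A given collection is separated with probability at least $1/2$. Add the buckets by (a), using at most one modification from each and truncating to $O(Q)P$. After $\tilde O(1)$ repetitions, the best collection for every label has been separated with high probability. The rounding error is $O(Q\delta)$. ∎

### 4.2. Local Geometry of the Relaxation

Within a subproblem we add two kinds of auxiliary items. They are never passed to its children.

- *Artificial items* have vectors $\pm f_j$, and each weighs more than all real items together. We add enough to make every point of the window plus $10QP$ fractionally attainable.
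- *Disposal items* have vector $-\delta e$ and weight zero. We add so many that any fractional selection with total in that region leaves more than $Q+1$ of them unused.

Define
$$\Phi(p)=\min\{w(x):v(x)=p,\ 0\le x\le1\},$$
$$M_C(p)=\{u:\Phi(p+u)+\Phi(p-u)-2\Phi(p)\le C\}.$$
These symmetric convex sets are a form of Macbeath regions, and convexity gives $M_{\alpha C}(p)\subseteq\alpha M_C(p)$ for $\alpha\ge1$. Let $C(p)$ be the least $C\in\{1/4,1/2,1,2,\dots\}$ with $Q_1P\subseteq M_C(p)$. Put $N(p)=M_{C(p)}(p)\cap QP$.

**Lemma 2.** *With $\tilde O(H^{2d})$ linear programs we can choose $O(H^d)$ centers $p$ such that:*

*(a) for every $x$ with $v(x)$ in the window, some center satisfies $v(x)-Q\delta e\in p+N(p)/7$;*

*(b) $\sum_p\operatorname{vol}N(p)=\tilde O(\delta V)$;*

*(c) if $C(p)>1/4$, then $2Q_1P\not\subseteq M_{C(p)}(p)$ and $\operatorname{vol}N(p)=O(\delta V/H)$.*

*One center suffices at the root.*

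**Proof.** See Appendix A.

Fix a center $p$ and an optimal dual vector $\lambda$ for $\Phi(p)$. Round a basic optimum down to a set $y$ that is a prefix of every run. Then $o:=p-v(y)\in(d+1)P$.

The *move* $i$ flips the membership of item $i$ in $y$. Its vector $g_i$ is $v_i$ if $i\notin y$ and $-v_i$ otherwise. Its *cost* is $c_i=|w_i-\lambda\cdot v_i|$. Applying the moves in amounts $s_i\in[0,1]$ gives a selection with
$$\text{vector }v(y)+g(s),\qquad\text{weight }w(y)+\lambda\cdot g(s)+c(s).\tag{2}$$
Some disposal items are unused, so $\mu:=\lambda\cdot e\ge0$. Adding a disposal item costs $\mu\delta$.

For a *level* $C\ge C(p)$, write $M=M_C(p)$ and let $\|\cdot\|_M$ be the norm with unit ball $M$. Every move has $\|g_i\|_M\le1/Q_1$, and $o\in M/4$. Using a frame of $M$ and rounding up to powers of two, compute *sizes* $\sigma_i$ with
$$c_i/C+\|g_i\|_M\ \le\ \sigma_i\ \le\ O(1)\,(c_i/C+\|g_i\|_M).$$
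There are $\tilde O(m)$ distinct pairs $(g_i,\sigma_i)$.

**Lemma 3.** *There is a constant $\kappa$ with the following properties.*

*(a) If $c(s)\le8C$ and $g(s)\in o+M$, then $\sigma(s)\le\kappa$. The second hypothesis holds whenever $g(s)\in M/2$.*

*(b) Let $X$ be a set of moves such that $\sum_{i\in X}s_i\|g_i\|_M\le1/4$ whenever $\sigma(s)\le\kappa$. Then every point of $M/2$ equals $g(s)$ for some $s$ that avoids $X$ and has $c(s)\le C$.*

**Proof.** See Appendix B.

For the rest of Sections 4.2–4.4, let $x$ be a set of real items assigned to $p$ by Lemma 2(a). Add to $x$ exactly $Q$ disposal items outside $y$, and let $D$ be the set of moves leading from $y$ to the result. Then
$$g(D)\in o+N(p)/7.\tag{3}$$

### 4.3. Repair or Arithmetic Structure

Let $\langle u\rangle$ denote the distance from $u$ to the nearest integer. Put
$$\|\theta\|_*=\max_{u\in P}|\theta\cdot u|,\qquad J=[-Q_2\delta,Q_2\delta]\,e\subseteq Q_2P.$$
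Given a lattice $\Gamma$, let $\operatorname{dist}(\theta)$ be the $\|\cdot\|_*$-distance from $\theta$ to the dual lattice $\Gamma^*$. An *exchange* is a pair of disjoint move sets $(S^-,S^+)$. Its vector is $g(S^+)-g(S^-)$.

**Lemma 4.** *There are a constant $\beta>0$ and $\Lambda=\operatorname{poly}(L)$ with the following property. Let $A$ be a set of moves whose vectors lie in a full-rank lattice $\Gamma\subseteq\mathbb Z^d$ containing $e$. In time $\tilde O(m+V)$ we find, with high probability, one of the following.*

*(i) A frequency $\theta$ with $\operatorname{dist}(\theta)>\beta/2$, $|\theta_1|\le2/(Q_2\delta)$ and*
$$\sum_{i\in A}\big(\langle\theta\cdot g_i\rangle-\Lambda\sigma_i\big)^+\le\Lambda.\tag{4}$$

*(ii) At most $\Lambda$ disjoint exchanges in $A$, of total size at most $1/100$, with vectors $h_j\in O(1)P+J$. Moreover, there is $u_0\in\tilde O(1)(P+J)$ such that, for every $u\in\Gamma\cap(u_0+(d+2)P)$, some subset of the $h_j$ has its sum in $u+[0,Q\delta/2]\,e$.*

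**Proof.** See Appendix C.

Inequality (4) implies, for every $0\le s\le 1$,
$$\sum_{i\in A}s_i\langle\theta\cdot g_i\rangle\le\Lambda(\sigma(s)+1).\tag{5}$$

**The test at level $C$.** Start with $A$ equal to all moves and $\Gamma=\mathbb Z^d$, and repeat the following pass.

1. Apply Lemma 4. In case (ii), stop with *success*.
2. Otherwise, delete from $A$ all moves with $\langle\theta\cdot g_i\rangle>1/Q_2$. Let $\Gamma$ be the lattice generated by $e$ and the remaining vectors.
3. *Lift* each remaining vector $g$ by appending the integer nearest to $\theta\cdot g$. Stop with a *restriction* if the lifted vectors and $(e,0)$ span $\mathbb R^{d+1}$, or if $[\mathbb Z^d:\Gamma]\ge Q_2$.

On success the index of $\Gamma$ is below $Q_2$. In that case let $F\subseteq D$ be minimal with $g(D\setminus F)\in\Gamma$. No nonempty subset of $F$ has its sum in $\Gamma$. Hence every vector of $F$ lies outside $\Gamma$, and pigeonholing prefix sums gives $|F|<Q_2$.

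**Lemma 5.** *(a) The test stops after $O(\log Q)$ passes. Throughout, $\Gamma$ has full rank, and $\sum_{i\notin A}s_i=\tilde O(Q_2)$ whenever $\sigma(s)\le\kappa$.*

*(b) On success, we can compute a table that covers every $x$ assigned to $p$ for which $c(D\setminus F)\ge4C$. If $C=1/4$, it covers every $x$ assigned to $p$. The time is $\tilde O(Q^dm+Q^2V^\rho)$, or $\tilde O(n+Q^2V^\rho)$ at the root.*

**Proof.** (a) By (5), each pass deletes moves of total $s$-amount $O(\Lambda Q_2)$. Over $O(\log Q)$ passes their total $M$-norm is $\tilde O(Q_2/Q_1)<1/8$. By Lemma 3(b), the remaining moves attain all of $M/2$ at cost at most $C$. In particular, $\Gamma$ has full rank.

Suppose a pass neither stops nor changes $\Gamma$. The lifted vectors and $(e,0)$ then lie in the graph of a linear functional $\xi$. This functional is integral on the generators of $\Gamma$, so $\xi\in\Gamma^*$. Also $|(\theta-\xi)\cdot g_i|=\langle\theta\cdot g_i\rangle$ on $A$. Lemma 3(a) and (5) now give $|(\theta-\xi)\cdot u|=O(\Lambda)$ on $M/2$. Thus $\|\theta-\xi\|_*=O(\Lambda/Q_1)<\beta/2$, a contradiction. Every pass that does not stop therefore at least doubles the index.

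(b) Let $S^-$ be the union of the sets $S_j^-$, and let $A_0$ be $A$ without the moves used in exchanges. For each $q\in QP$ in the lattice generated by the frame, minimize $c(s)$ over $s$ supported on $A_0$, subject to $g(s)=q-g(S^-)$. When this is feasible, round a basic solution down to a set $R_q$. Applying the sets $R_q$ to $y$ gives a table on the items of $A_0$.

On the other items, apply Lemma 1(b), starting from $y$ with $S^-$ flipped. The modifications are the replacements of $S_j^-$ by $S_j^+$ and the single moves with vectors outside $\Gamma$. Add the two tables.

Put $u^*=g(D\setminus F)$. By (3), $u^*\in\Gamma\cap N(p)/6$. Choose $q\in u^*-u_0+P$. Then $q\in QP$ and $q-g(S^-)\in M/2$. Lemma 3(b) applies to the complement of $A_0$, so $c(R_q)\le C$. Moreover,
$$u^*-g(S^-)-g(R_q)\in\Gamma\cap(u_0+(d+2)P).$$
By Lemma 4(ii), we can add one side of each exchange to $R_q$ and obtain a set $S\subseteq A$ with
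$$g(S)=u^*+re,\qquad0\le r\le Q\delta/2,\qquad c(S)\le2C.$$

Let $x'$ be obtained from $y$ by the disjoint move sets $F$ and $S$. The table covers $x'$, and $v(x')=v(x)-(Q\delta-r)e$. The $Q$ added disposal moves belong to $D\setminus F$, so $c(D\setminus F)\ge\mu Q\delta$. By (2),
$$w(x')-w(x)=\mu r+c(S)-c(D\setminus F)\le2C-\tfrac12c(D\setminus F).$$
This is nonpositive if $c(D\setminus F)\ge4C$. If $C=1/4$, it is an integer at most $1/2$, and so again nonpositive.

The entry covering $x'$ is therefore too light to contain an artificial item. We discard entries containing artificial items and delete disposal items from the others, which only increases their profit. The resulting table covers $x$.

At the root, $F=\emptyset$, $u^*\in O(1)P$ and $J\subseteq P$. Only $\tilde O(1)$ points $q$ are then needed. ∎

### 4.4. Construction of Smaller Subproblems

Run the test at levels $C(p),2C(p),4C(p),\dots$. Stop at the first success, or after the first level that is at least $\sum_ic_i$. If success occurs at level $1/4$, nothing remains to be done at $p$. Otherwise we take one of two steps.

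- **Thin step.** Success occurred at $C=C(p)$. Put $Z=M$, $N=N(p)$ and $\tilde v_i=v_i$. A real item is *light* if $v_i\in M/Q$.
- **Restriction step.** Take $C,M,A,\theta$ from the last test that ended in a restriction. Put
$$Z=\{(u,z'):u\in M,\ |\theta\cdot u-z'|\le H^2\},\qquad N=\{(u,z')\in Z:u\in QP\}.$$
A real item is *light* if $i\in A$ and $v_i\in M/Q$. Let $\tilde v_i$ be its lifted vector, and write $e$ also for $(e,0)$.

All other real items are *heavy*. In both cases the light vectors lie in $N/Q$.

Call $x$ *pending* if Lemma 5(b) does not guarantee that it is covered. For a pending $x$ we have $c(D\setminus F)\le8C$ at the level just chosen. Here $F$ comes from the successful test, or is empty if no test succeeded. By (3) and Lemma 3(a), $\sigma(D\setminus F)\le\kappa$. Combining this with $|F|<Q_2$, inequality (5) and Lemma 5(a) gives
$$\sum_{i\in D}\|g_i\|_M=O(1),\qquad\sum_{i\in D\text{ light}}\|\tilde v_i\|_Z=O(1),\qquad|\{i\in D\text{ heavy}\}|=O(Q).\tag{6}$$

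The disposal moves in $D$ show that $\|Q\delta e\|_M\le\kappa$. If this inequality fails, no set is pending and we create no children. Otherwise, using the bound on $\theta_1$ in a restriction step,
$$\chi:=\max\{\alpha:\alpha e\in Z\}=\Omega(Q\delta).$$

**Rounding.** Put $E'=\max\{\delta,\lceil\min(E,\chi/Q)\rceil\}$. If $\chi>QE$, leave the profits unchanged.

Otherwise choose a linear functional $\varphi$ with $\varphi(e)=1$ and $|\varphi|\le\chi$ on $Z$. Group the light items so that the members of a group agree in all coordinates except the first, and their $\varphi$-values have the same sign and agree within a factor $1+\min(1,Q\delta/\chi)$. For each value of the other coordinates, $\tilde O(E'/\delta)$ groups suffice. Let $\hat a_i$ be the largest profit in the group if $i\in y$, and the smallest otherwise. Then
$$|\hat a_i-a_i|\le Q\delta\,\|\tilde v_i\|_Z\le\delta.$$

Write $x_\ell$ and $y_\ell$ for light parts. Every set $x'$ of light items satisfies
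$$a(x')\ge\hat a(x')+a(y_\ell)-\hat a(y_\ell).\tag{7}$$
For $x'=x_\ell$ with $x$ pending, the two sides differ by $O(Q\delta)$, by (6). This bound does not depend on the number of items in $D$.

**Children.** The children use the rounded light vectors and $E'$. Let $\Gamma'$ be the lattice generated by these vectors and $e$. A change of basis that leaves the first coordinate alone identifies $\Gamma'$ with $\mathbb Z^{d'}$. Choose a frame, and let $P',\nu',V'$ be the resulting quantities. Since $E'e\in O(1/Q)N$, in the original coordinates we have
$$P'\subseteq O(1/Q)\,N.\tag{8}$$

The rounded totals of the sets $x_\ell$, for all pending $x$, lie in one known translate of $O(1)N$. Indeed, by (3) and (6), $v(x)$ is within $O(1)(M\cap QP)$ of $p$, and the heavy parts of $x$ and $y$ differ by a vector in $O(1)(M\cap QP)$. This locates $v(x_\ell)$. In a restriction step, (6) also shows that $\theta\cdot u-z'$ differs by $O(H^2)$ between $x_\ell$ and $y_\ell$. Rounding adds a known shift and an error $O(Q\delta)e\in O(1)N$.

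Tile the span of $\Gamma'$ by half-open parallelepipeds whose edges are $Q$ times the new frame vectors. By (8), the tiles containing these totals lie in a larger translate of $O(1)N$. Create one child for each tile in that translate, with a window containing the tile.

**Lemma 6.** *(a) Solutions of the children yield a table covering all pending sets, in additional time $\tilde O(m+Q^2V^\rho)$.*

*(b) Every subproblem other than the root is reduced.*

*(c) In a thin step, the children's values $V'$ sum to $O(\operatorname{vol}N(p)/\delta)$. Either $d'=d$ and $\nu'=O(\nu/H)$, or $d'<d$ and $\nu'=O(\nu)$.*

*(d) In a restriction step, the values $V'$ sum to $O(H^2V)$. Also $d'\le d+1$ and $\nu'=O(\nu/Q_2)$.*

**Proof.** (a) Pool the children's tables, drop the appended coordinate, shift the labels as in (7), and round them down. The entries are valid by (7), and they cover $x_\ell$. By (6) and Lemma 1(b), we can cover the heavy part of $x$ starting from the heavy part of $y$. Add the two tables. Parts (c) and (d) bound the cost of pooling.

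(b) Rounding makes a child reduced. Without rounding, $E'=E$ and the property is inherited. At the root, rounding always takes place. In a thin step, Lemma 2(c) gives $\chi<4Q_1\Delta\le QE$. In a restriction step, $2\Delta|\theta|>\beta/2$, so $\chi\le H^2/|\theta|=O(H^2\Delta)\le QE$.

(c) The tiles are disjoint, and each contains $\Theta(\delta V')$ points of $\Gamma'$. Fact (T1) bounds their total. If $d'=d$, then (8) and Lemma 2(c) give $\nu'=O(\nu/H)$. In every case $P'\subseteq O(1)P$, so $\delta\nu'=O(|P\cap\mathbb Z^d|)=O(\delta\nu)$.

(d) A translate of $O(1)N$ has $O(H^2)$ integer points above each of $O(\delta V)$ integer points. This bounds the sum. By (8), $P'\subseteq O(1)\tilde P$, where
$$\tilde P=\{(u,z'):u\in P,\ |\theta\cdot u-z'|\le1/Q_2\}.$$
This body contains $e$ and all lifted vectors of $A$. If they span $\mathbb R^{d+1}$, then (T1) gives $|P'\cap\Gamma'|=O(\operatorname{vol}\tilde P)=O(\operatorname{vol}P/Q_2)$. Otherwise, dropping the last coordinate maps $\Gamma'$ injectively into $\Gamma$, whose index is at least $Q_2$. Applying (T1) to $P$ and $\Gamma$ gives the same bound. ∎

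### 4.5. An Additive Approximation Algorithm for Problem (1)

**Algorithm 1.** To solve a subproblem:

1. If it has no real items, return the empty set.
2. Add the auxiliary items and choose centers by Lemma 2.
3. At each center, run the tests. After a success, compute the table of Lemma 5(b).
4. Form the children as in Section 4.4. At the root, and whenever $V\ge\sqrt n$, merge light runs that have the same rounded vector. The children of one center share these lists.
5. Solve the children, apply Lemma 6(a), and return the union of the tables.

**Proof of Theorem 1.** *Depth.* The potential $\nu H^{d/2}$ is always at least one. At the root it is at most $Q^{t+2}$, because $1/\varepsilon\le Q^t$. By Lemma 6, a thin step divides it by at least $H^{1/3}$, and a restriction step divides it by at least $Q^{1/2}$. By induction along a path, the path has at most $2t+4$ restriction steps, and $d\le2t+5$ throughout. The depth is $O(1)$. In particular, all numbers keep $\operatorname{poly}(L)$ bits.

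*Correctness.* By Lemmas 2, 5 and 6(a) and induction on the height, the root table covers an optimal set. Take the entry with the largest label among those of weight at most $W$. Its profit is within $O(Q\delta)$ of the optimum. For sufficiently large $\kappa_0$, the loss in the original units is at most $\varepsilon U$. Recover the plan by tracing the convolutions backward. Return it if it is feasible and better than the greedy plan, and return the greedy plan otherwise.

*Total volume.* The thin children of a subproblem have total volume parameter $\tilde O(V)$, by Lemmas 2(b) and 6(c). Its restriction children have total $O(H^{d+2}V)$. The root has $V=O(Q^2/\varepsilon)$. Since a path has at most $2t+4$ restriction steps,
$$\sum_{\text{subproblems}}V=\tilde O\big(H^{(2t+7)(2t+4)}Q^2/\varepsilon\big)=\tilde O(Q^{c_1}/\varepsilon),\tag{9}$$
where $c_1$ is an absolute constant.

*Running time.* Rounding splits each run into at most two. The lists of any one subproblem therefore have $O(n)$ records in total. If its parent merged runs, a subproblem has $\tilde O(\nu)$ runs, by Lemma 6(b). Otherwise the parent had $\nu\le V<\sqrt n$. By induction, every non-root subproblem has $m=\tilde O(\nu+\sqrt n)$, and so $Q^dm=\tilde O(\sqrt n\,V)$.

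Merging costs $\tilde O(n)$ per center, which is also $\tilde O(\sqrt n\,V)$ when $V\ge\sqrt n$. A non-root subproblem thus takes time
$$\tilde O\big(H^{2d}(\sqrt n\,V+Q^2V^\rho)\big).$$
The root has one center and takes time $\tilde O(n+Q^2V^\rho)$. By (9), the total is
$$\tilde O\big(n+Q^{c_2}(\sqrt n/\varepsilon+\varepsilon^{-\rho})\big)$$
for an absolute constant $c_2$. Since $Q=\tilde O(\varepsilon^{-1/t})$, it suffices to take $t\ge c_2/\eta$.

There are $2^{O(L)}$ randomized calls. Each can be made to fail with probability at most $2^{-L^2}$ at a $\operatorname{poly}(L)$ cost. If the time bound is exceeded, we stop and return the greedy plan. ∎

## 5. Theoretical Evaluation

### 5.1. Comparison with Benchmark Methods

To guarantee a loss of $\varepsilon U$, a relative approximation scheme must be run at accuracy $\varepsilon U/\Pi^*$. Even for 0–1 instances, the scheme of Chen, Lian, Mao and Zhang (2026) then takes time $\tilde O(n+(\Pi^*/(\varepsilon U))^\rho)$. Theorem 1 has no polynomial dependence on $\Pi^*/U$.

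**Corollary 1.** *Fix $0<\eta<1/2$. With high probability:*

*(a) loss $\varepsilon U$ is attainable in time $\tilde O(n+\varepsilon^{-2-\eta})$, using only direct convolution;*

*(b) loss $\min\{B^\circ,n^{-1/2+\eta}U\}$ is attainable in time $\tilde O(n)$;*

*(c) if $n\le\varepsilon^{-1.668}$, loss $\varepsilon U$ is attainable in time $\tilde O(\varepsilon^{-1.834-\eta})$.*

**Proof.** For (a), apply Theorem 1 with $\eta/2$ and use $\sqrt n\,\varepsilon^{-1-\eta/2}\le n+\varepsilon^{-2-\eta}$. For (b), put $\varepsilon=n^{-1/2+\eta}$ in (a). For (c), take $\rho=1.834$. ∎

When the weights are within a constant factor of one another, $U=O(B^\circ)$. Theorem 1 then replaces the greedy bound $B^\circ$ by $\varepsilon B^\circ$. For unrestricted weights this cannot be done efficiently.

**Theorem 2.** *For every fixed $\alpha\in(0,1)$, finding a feasible plan of value at least $\Pi^*-(1-\alpha)B^\circ$ is NP-hard.*

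**Proof.** Take a Subset Sum instance with positive even numbers $s_i\le T$ and even target $T$. Choose an integer $h>3/\alpha$ and put $W=hT$. Each type has one unit. There is a unit of weight $W-h+1$ with value-to-weight ratio $1+1/W$, and a unit of weight $h$ with ratio $1+1/(2W)$. For each $i$ there is a unit of weight and value $hs_i$.

Greedy loads the first unit and stops at the second, so $B^\circ\le h+1$. A plan worth more than $W-h+2$ must omit the first unit and weigh exactly $W$. By parity it omits the second unit too, and so it solves the Subset Sum instance. If a solution exists, then $\Pi^*\ge W$, and the required plan is worth at least $W-(1-\alpha)(h+1)>W-h+2$. ∎

### 5.2. Evaluation under a Limit on the Number of Units

Suppose at most $\bar k$ of $n$ items may be loaded. Li, Lee and Shroff (2022) achieve relative error $\varepsilon$ in time $\tilde O(n+\min(\bar k,1/\varepsilon)^2\varepsilon^{-2})$, which is quartic in $1/\varepsilon$ in the worst case.

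**Corollary 2.** *This problem has a randomized $(1-\varepsilon)$-approximation with the running time of Theorem 1. In particular, time $\tilde O(n+\varepsilon^{-2-\eta})$ suffices.*

**Proof.** Discard items heavier than $W$, and let $\mathrm{OPT}>0$ be the optimum. Among $O(\log n)$ guesses there is a number $R\in[8\,\mathrm{OPT},16\,\mathrm{OPT}]$. Add $\bar k$ items of zero weight and profit. Then raise every profit by $R$, every weight by $W+1$, and the capacity by $\bar k(W+1)$.

At most $\bar k$ items fit, and the feasible sets of exactly $\bar k$ items correspond to the original feasible sets. A feasible set of $\bar k-j$ items, with $j\ge1$, has original weight at most $(2j+1)W$. It splits into at most $4j+3\le7j$ originally feasible sets, so its new value is below $\bar kR$. The new optimum is $\bar kR+\mathrm{OPT}$, and all new profits are at most $17\,\mathrm{OPT}$. Apply Theorem 1 with accuracy $\varepsilon/18$, and keep the best originally feasible output over the guesses. ∎

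## 6. Discussion and Conclusion

### 6.1. Contributions

The one-unit guarantee for proactive resource requests can be sharpened to any fraction of the largest unit value. The dependence on the accuracy is governed by the convolution exponent, and the number of units enters only through logarithms. The main new ingredients are the summed bound (4), the rounding it permits, and the one-sided repair.

### 6.2. Limitations and Future Research

Theorem 1 concerns the sampled problem, as does the guarantee it improves, and says nothing about forecast error. The algorithm is randomized. Its hidden factors grow quickly as $\eta$ decreases, and we make no claim about its speed in practice. We have not removed the term $\sqrt n\,\varepsilon^{-1-\eta}$, which pays for merging sorted lists. Whether time $\tilde O(n+\varepsilon^{-\rho-\eta})$ is attainable for all $n$ remains open.

## Appendix A. Proof of Lemma 2

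We first prove a version of the overlap property of Macbeath regions (Ewald, Larman and Rogers 1970). Fix $C$ and write $M(p)=M_C(p)$. We claim that
$$p'\in p+M(p)/2\quad\Longrightarrow\quad M(p)\subseteq4M(p')\ \text{ and }\ M(p')\subseteq3M(p).\tag{10}$$

Subtract an affine function so that $\Phi\ge0=\Phi(p)$. Then $\Phi\le C$ on $p+M(p)$, and both $\Phi(p')$ and $\Phi(2p-p')$ are at most $C/2$. If $u\in M(p)/2$, then $\Phi(p'+u)+\Phi(p'-u)\le2C$, so $u/2\in M(p')$.

If $u\in M(p')$, then again $\Phi(p'+u)+\Phi(p'-u)\le2C$. The point $p\pm u/2$ is the midpoint of $p'\pm u$ and $2p-p'$. Hence $\Phi(p+u/2)+\Phi(p-u/2)\le3C/2$, and $u/3\in M(p)$. This proves (10).

Consider the lattice generated by the vectors $Q_1f_j/100$. It has $O(H^d)$ points in the window plus $2QP$. Repeatedly choose an unmarked point $p$ as a center, and mark all points in $p+N(p)/8$. The value $C(p)$ is found by testing the vertices of $Q_1P$. Every shifted target $v(x)-Q\delta e$ is within $Q_1P/100$ of one of these lattice points, which proves (a).

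Suppose $p'$ is chosen after $p$, has the same level, and $p+N(p)/200$ meets $p'+N(p')/200$. Applying (10) at a common point gives $N(p')\subseteq12N(p)$. Then $p'\in p+13N(p)/200$, so $p'$ was already marked, a contradiction. The shrunken cells of one level are therefore disjoint subsets of a translate of $4QP$. There are $\tilde O(1)$ levels, which proves (b).

If $C(p)>1/4$, minimality and $M_C\subseteq2M_{C/2}$ give $2Q_1P\not\subseteq M_{C(p)}(p)$. Some linear functional is therefore bounded by one in absolute value on $M_{C(p)}(p)$ but exceeds $H/2$ somewhere on $QP$. The corresponding slab contains an $O(1/H)$ fraction of $QP$, which proves (c).

At the root, all shifted targets lie in a translate of $2P$, so its midpoint serves as the only center. ∎

## Appendix B. Proof of Lemma 3

Put $\bar\Phi(u)=\Phi(p+u)-\Phi(p)-\lambda\cdot u$. Fractional items of the basic optimum have zero cost, so (2) gives
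$$\bar\Phi(u)=\min\{c(s):g(s)=o+u,\ 0\le s\le1\}.$$
In particular, $0\le\bar\Phi\le C$ on $M$.

(a) Write $g(s)=o+u$ with $u\in M$. For $0\le s'\le s$, put $g'=g(s')$. The selections $s'$ and $s-s'$ show that $\bar\Phi(g'-o)\le8C$ and $\bar\Phi(u-g')\le8C$. Averaging these arguments with $o$ and $-u$, respectively, gives $\bar\Phi(\pm g'/2)\le9C/2$. Thus $g'\in18M$.

Choose coordinates in which $M$ is within a constant factor of a cube. In each coordinate, apply this conclusion to the moves with positive entries and to those with negative entries. Summing gives $\sum_is_i\|g_i\|_M=O(1)$, and hence $\sigma(s)=O(1)$.

(b) Let $\mathcal S$ be the compact convex set of vectors attainable at cost at most $C$ without using $X$. Each point of $o+M$ is attainable at cost at most $C$. By (a), deleting the moves of $X$ changes it by a vector in $M/4$. Since $o\in M/4$, we get $M\subseteq\mathcal S+M/2$. Comparing support functions gives $M/2\subseteq\mathcal S$. ∎

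## Appendix C. Proof of Lemma 4

### C.1. Preparation

There are an absolute constant $\beta_0>0$ and a sequence $(k_j)_{j\in\mathbb Z}$ such that
$$\sum_j|k_j|\le\tfrac12,\qquad\sum_jk_j\exp(2\pi\mathrm i j\alpha)=\exp(2\pi\mathrm i\alpha)-1\quad\text{for }\langle\alpha\rangle\le\beta_0.\tag{11}$$
This is the usual device behind Bernstein's inequality. Multiply $\exp(2\pi\mathrm i\alpha)-1$ by a smooth cutoff at scale $\beta_0$. The product and its derivative have $L^2$-norm $O(\sqrt{\beta_0})$, so its Fourier coefficients have absolute sum $O(\sqrt{\beta_0})$.

Put $\beta=\beta_0/(d+2)$ and $\gamma=1/(4(d+2))$. Choose integers $\ell,\tau,\Lambda$, in this order, as sufficiently large polynomials in $L$. Put $\zeta=\gamma/(4\ell)$.

Divide $A$ into $\tau\ell$ classes. Distribute each group of moves with equal $(g_i,\sigma_i)$ evenly, and assign the leftovers independently at random. For fixed $\theta$, the summands in (4) lie in $[0,1/2]$. If their total is at least $\Lambda-1$, Chernoff's bound shows that a given class receives at least $2$, except with probability $\exp(-\Omega(\Lambda/(\tau\ell)))$.

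A net of $2^{\operatorname{poly}(L)}$ points in $\mathbb R^d/\mathbb Z^d$, whose size does not depend on $\Lambda$, approximates all these sums within one. With high probability, therefore, the following holds for all $\theta$ simultaneously:

$(*)$ If the sum in (4) over some class is less than $1$, then (4) holds.

Let $f_j^*$ be the basis dual to the frame. The lattice generated by the $f_j^*/Q$ contains $\mathbb Z^d$ and comes within $d/Q$ of every point in the norm $\|\cdot\|_*$. Let $\Theta$ consist of its points with $|\theta_1|\le1/\delta$, taken modulo $\mathbb Z^d$. Since $\delta|\xi_1|\le\|\xi\|_*$ for every $\xi$, the cells of these points lie in a strip of volume $O(1/\delta)$. Hence $|\Theta|=O(Q^d\operatorname{vol}(P)/\delta)=O(V)$.

### C.2. One Step

Suppose we have $\theta$ with $\operatorname{dist}(\theta)>3\beta/4$ and $|\theta_1|\le1/(Q_2\delta)$, together with an unused class. We find either outcome (i), or an exchange in that class of size at most $(d+2)/\Lambda$ whose vector $h\in O(1)P+J$ satisfies $\langle\theta\cdot h\rangle\ge\gamma$.

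Let $r_i\in[-1/2,1/2]$ be congruent to $\theta\cdot g_i$ modulo one. Over the moves of the class, solve
$$\max\Big\{\sum_i(r_is_i-\Lambda\sigma_i|s_i|):\ |s_i|\le1,\ g(s)\in(4/\beta)P+J\Big\}.$$
By duality, its value equals
$$\min_\xi\Big\{\sum_i(|r_i+\xi\cdot g_i|-\Lambda\sigma_i)^++\frac4\beta\|\xi\|_*+Q_2\delta|\xi_1|\Big\}.$$
If the value is below one, then $\theta+\xi$ satisfies (i), by $(*)$.

Otherwise scale the primal solution down until $\sum_ir_is_i=1/2$. Then $\sum_i\sigma_i|s_i|\le1/(2\Lambda)$. Keeping the signs, $g(s)$ and these two sums fixed, pass to a basic solution. It has at most $d+2$ fractional coordinates.

If every fractional coordinate has $|r_is_i|\le\gamma$, discard them all. The coordinates equal to $-1$ and $+1$ then form an exchange with $\langle\theta\cdot h\rangle\ge1/4$. Otherwise some fractional coordinate has $|r_i|>\gamma$ and $|s_i|>2\gamma$. Its size is at most $(d+2)/\Lambda$, and we use the exchange $(\emptyset,\{i\})$.

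### C.3. One Round

Start a list with the *dummy* vectors $-2^je$, for $1\le2^j\le Q_2\delta$. If $\langle\theta\cdot h\rangle\le1/4$ for every dummy $h$, successive doubling gives $\langle\theta_1\rangle\le1/(2Q_2\delta)$.

Search $\Theta$ for a point with $\operatorname{dist}(\theta)>3\beta/4$ and $\langle\theta\cdot h\rangle\le\zeta$ for every $h$ in the list. If there is one, perform a step. Either return outcome (i), or append the vector of the new exchange and search again. If there is none, end the round.

Fewer than $\ell$ vectors are appended. To see this, define after $j$ additions the Bohr set
$$\Omega_j=\{\phi\in\mathbb R^d/\mathbb Z^d:\ \langle\phi\cdot h\rangle\le(\ell+1-j)\zeta\ \text{ for all listed }h\}.$$
If $\theta$ causes the next addition, both $\Omega_{j+1}$ and $\Omega_{j+1}+\theta$ lie in $\Omega_j$. They are disjoint, since $2\ell\zeta<\gamma$. Thus $\Omega_\ell$ would have measure at most $2^{-\ell}$. But all listed coordinates are bounded by some $\Xi=2^{\operatorname{poly}(L)}$ independent of $\ell$, so its measure is at least $(\zeta/(d\Xi))^d$. This is a contradiction for large $\ell$.

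At the end of the round, every $\theta$ with $\operatorname{dist}(\theta)>\beta$ has $\langle\theta\cdot h\rangle\ge\zeta/2$ for some listed $h$. Otherwise the dummies would place $\theta$ within $d/Q$ of a point of $\Theta$. All listed vectors lie in $O(Q_2)P$, so moving to that point changes each phase by $O(H^{-2})<\zeta/2$. The search would then have found it.

### C.4. The Attainable Sums

Run $\tau$ rounds, each with a new list, and suppose none returns outcome (i). The exchanges come from distinct classes, so they are disjoint. Their total size is at most $\tau\ell(d+2)/\Lambda\le1/100$.

Let $Y$ be the sum of a uniformly random subset of all listed vectors, including the dummies. Let $\psi(u)=\Pr[Y=u]$, and let $u_0$ maximize $\psi$. Then $u_0\in\Gamma$ and $u_0\in\tilde O(1)(P+J)$.

Since $|\cos\pi\alpha|\le\exp(-2\langle\alpha\rangle^2)$, every $\theta$ with $\operatorname{dist}(\theta)>\beta$ satisfies
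$$|\hat\psi(\theta)|\le\exp(-\tau\zeta^2/2)\le\psi(u_0)/10.$$
The last inequality holds for large $\tau$, because $Y$ takes only $O(\tau\ell\Xi)^d$ values.

Let $u\in\Gamma\cap(d+2)P$. If $\operatorname{dist}(\theta)\le\beta$, then $\langle\theta\cdot u\rangle\le\beta_0$. By (11), these frequencies contribute nothing to the Fourier integral for
$$\psi(u_0+u)-\psi(u_0)-\sum_jk_j\psi(u_0+ju).$$
At all other frequencies the multiplier has absolute value at most $5/2$. The displayed expression is therefore at most $\psi(u_0)/4$ in absolute value. It follows that
$$\psi(u_0+u)\ge\big(1-\tfrac12-\tfrac14\big)\psi(u_0)>0.$$

Thus $u_0+u$ is a sum of listed vectors. The dummies contribute $-re$ to this sum, where $0\le r\le2\tau Q_2\delta\le Q\delta/2$. Removing them gives outcome (ii). The procedure makes $\tilde O(1)$ scans of $\Theta$ and solves $\tilde O(1)$ linear programs, for a total time of $\tilde O(m+V)$. ∎
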